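# Optimal Representations for Imbalanced Contrastive Learning with Too Few Dimensions: Partition Laws and NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

For Contrastive Learning (CL) with $C$ imbalanced classes and representation dimension $d\ge C-1$, Nguyen, Aeron, Brown and Ishwar showed that a convex program gives the optimal class means. They asked what happens when $d<C-1$. We prove that $C-1$ is the exact boundary of tractability. For their InfoNCE loss, with any fixed number of negatives, computing the optimal geometry is NP-hard at $d=C-2$, even when the classes are almost balanced.

Hardness follows from two descriptions of the global minimizers, both valid in all sufficiently high dimensions. Nearly balanced classes split into $C-d$ groups that form nearly orthogonal regular simplices, provided the groups can be large and of equal size. With $d+1$ equiprobable majority classes and a light tail of any length, the minority classes collapse exactly into at most $d+1$ vectors. In both cases the groups have total probabilities as nearly equal as possible, so minimizing the risk solves a number partitioning problem. The second description gives strong NP-hardness for InfoNCE at every temperature.

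## 1 Introduction

CL trains a representation by comparing an anchor with a positive sample from its own class and with several negative samples. If the representation map is unconstrained, the optimal representation is determined by the loss, the class probabilities and the dimension $d$.

Most of what is known about it assumes that $d$ is large enough to hold a simplex with one vertex per class. Language modeling, retrieval and face recognition all violate this assumption. This paper asks whether the theory survives without it.

### 1.1 Limitations of related work and contributions

**Representation dimension.** For balanced classes and $d\ge C-1$, the optimal class means form a regular simplex, or Equiangular Tight Frame (ETF) [2, 3]. For imbalanced classes, their Gram matrix solves a convex program [1, 4]; see also [5]. These results require at least $C-1$ dimensions. The case $d<C-1$ is the first open problem in [1].

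**Class proportions.** Exact results in lower dimensions concern equal weights. They include limits of cross-entropy models [8, 9, 10] and universally optimal codes [12]. Orthogonal simplices occur in packing problems [11], in softmax codes [10], and in the theorem of Dragnev and Musin on the logarithmic energy of $d+2$ points [13]. The last is the closest precedent for Theorem 1. These works do not treat the $(k+1)$-body CL risk or say where unequal classes should go.

**Minority collapse.** Known thresholds [1, 6, 7] assume enough dimensions and describe collapse into one vector. The threshold for CL in [1] allows a single majority class.

**Computational complexity.** Rank-constrained semidefinite problems are NP-hard in general [17]. Such reductions encode a graph in the problem data, whereas here the loss is fixed and the data are only $C$ probabilities. For $d=1$ the connection with number partitioning is elementary. We know of no hardness result for the CL risk with $d$ close to $C$.

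Our contributions are as follows.

1. We find all global minimizers for balanced classes when $C=rn$, $d=C-r$, $r\ge2$ and $n$ is large. They consist of $r$ orthogonal regular simplices (Theorem 1).
2. We show that a small imbalance selects the division into simplices that best equalizes their probabilities (Theorem 2).
3. We prove exact minority collapse into several vectors when there are $d+1$ majority classes, and determine which classes merge (Theorem 3).
4. We prove that **computing the optimal geometry is NP-hard as soon as one dimension is missing**, and that it is strongly NP-hard in lower dimensions at every temperature (Theorem 4).

Section 2 states the model and Section 3 reduces it to the class means. Sections 4 and 5 describe the minimizers, and Section 6 derives hardness. Section 7 lists open problems. Proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. Positive constants $c,K$, and those in $O(\cdot)$, depend only on the loss, including its number of arguments. They may change between occurrences. A quantity is $O^*(t)$ if its absolute value is at most $d^Kt$.

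## 2 Contrastive learning problem setup and notation

For $k\ge1$ negatives and a loss $\psi:\mathbb R^k\to\mathbb R$, the CL risk is
$$L(f)=\mathbb E\,\psi\big(f(x)^\top(f(x_1^-)-f(x^+)),\dots,f(x)^\top(f(x_k^-)-f(x^+))\big).$$

**A1: Sampling.** Each sample has a deterministic label in $\{1,\dots,C\}$. The common label $y$ of $x,x^+$ and the labels $y^-_1,\dots,y^-_k$ are independent, with probabilities $\lambda_1,\dots,\lambda_C>0$. Given the labels, the samples are independent draws from their classes. This is the unsupervised setting of [1] with conditionally independent positives.

**A2: Unconstrained features.** Every measurable map $f$ into the unit ball of $\mathbb R^d$ is allowed.

**A3: Regular loss.** The function $\psi$ is smooth and symmetric, with positive first derivatives and positive definite Hessian. Also, $\partial_1^3\psi>0$ on $[-2,0)\times[-2,0]^{k-1}$.

A1–A3 are assumed throughout. Define
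$$\phi_0(t)=k\,\psi(t-1,-1,\dots,-1),\qquad h(t)=\phi_0(t)-\phi_0(0)-\phi_0'(0)t .$$
The next assumption is used only where stated.

**A4: Slowly decaying curvature.** For some $\theta\in[0,1)$,
$$h(-x)\ge\frac{h''(0)}2\,\frac{x^2}{1+\theta x}\qquad(0\le x\le1).$$

**Lemma 1.** *For all $k\ge1$, $\kappa\ge1$ and $\beta>0$, the InfoNCE loss $\psi(t)=\log\big(1+\kappa^{-1}\sum_le^{\beta t_l}\big)$ satisfies A3. It satisfies A4 if $\beta<\sqrt6$.*

**Proof.** See Appendix A.1. ∎

Here $\beta$ is the inverse temperature. The loss in [1] has $\kappa=k$ and $\beta=1$.

## 3 Reduction of the CL risk to class means

Let $\mathcal M$ be the set of matrices $M=[\mu_1\cdots\mu_C]\in\mathbb R^{d\times C}$ with unit columns. As in [1], put
$$S(A)=\sum_{i,j_1,\dots,j_k}\lambda_i\lambda_{j_1}\cdots\lambda_{j_k}\,\psi(A_{ij_1}-1,\dots,A_{ij_k}-1),\qquad G(M)=S(M^\top M),$$
and consider
$$G^*=\min_{M\in\mathcal M}G(M).\tag{1}$$
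We call $M$ an *$\eta$-minimizer* if $G(M)\le G^*+\eta$.

Intra-class variance collapse requires no relation between $d$ and $C$.

**Lemma 2.** *There is $d_0$, depending only on $\psi$, such that the following holds for $d\ge d_0$ and all $C,\lambda$. A map $f$ minimizes $L$ if and only if $f(x)=\mu_{y(x)}$ almost surely for a solution $M$ of (1). In particular, $\min L=G^*$.*

**Proof.** See Appendix A.2. ∎

## 4 Characterizing optimal class means for nearly balanced classes

In this section,
$$C=rn,\qquad d=C-r,\qquad r\ge2,\qquad s=\frac1{n-1}.$$
An *equipartition* $\mathcal P$ divides the classes into $r$ groups of size $n$. Let $A_{\mathcal P}$ have entries $1$ on the diagonal, $-s$ between distinct classes of one group, and $0$ elsewhere. It is the Gram matrix of $r$ mutually orthogonal regular simplices and has rank $d$.

**Theorem 1 (Balanced classes).** *Assume A4. There is $n_0$, depending only on $\psi$, such that for $n\ge n_0$, $r\ge2$ and uniform $\lambda$, every $M\in\mathcal M$ satisfies*
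$$G(M)-G_0\ \ge\ d^{-K}\min_{\mathcal P}\|M^\top M-A_{\mathcal P}\|_F^2 .$$
*Here $G_0$ is the common value of the $S(A_{\mathcal P})$. The optimal Gram matrices are therefore exactly the $A_{\mathcal P}$.*

**Proof.** We first compare $G$ with a pair energy. We then bound that energy using the projector onto the kernel of $M$, with multipliers that depend on the projector's diagonal. The slack in this bound absorbs the many-body terms. Working with the kernel is an idea of Bukh and Cox [15] and Glazyrin and Park [16]. Details are in Appendices A.4 and A.5. ∎

Thus the uniqueness and equiangular symmetry proved in [1] fail for $d<C-1$. There are exponentially many optimal Gram matrices, and an imbalance must choose among them. For a vector $a$ and a division $\mathcal P$ of its indices into groups, define
$$\operatorname{disc}_{\mathcal P}(a)=\sum_{I\in\mathcal P}\Big(\sum_{i\in I}a_i\Big)^2 .$$
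For a fixed number of groups, minimizing this quantity means minimizing the variance of the group sums.

**Theorem 2 (Partition law).** *Assume A4 and let $n\ge n_0$. Let $\lambda=(\mathbf 1+\varepsilon a)/C$, where $\mathbf 1^\top a=0$, $\|a\|_\infty\le1$ and $0<\varepsilon\le d^{-K}$. There are numbers $b_1$ and $b_2\ge cC^{-3}$, depending only on $\psi,n,r$, such that*
$$G^*=G_0+\varepsilon^2\Big(b_1\|a\|^2+b_2\min_{\mathcal P}\operatorname{disc}_{\mathcal P}(a)\Big)+O^*(\varepsilon^3).$$
*For every $\varepsilon^3$-minimizer $M$, some equipartition $\mathcal P$ satisfies*
$$\|M^\top M-A_{\mathcal P}\|_F=O^*(\varepsilon),\qquad \operatorname{disc}_{\mathcal P}(a)\le\min_{\mathcal P'}\operatorname{disc}_{\mathcal P'}(a)+O^*(\varepsilon).$$

**Proof.** Symmetry determines the form of the expansion, so the main point is the sign of $b_2$. A simplex can deform to compensate for imbalance among its own vertices. No deformation compensates, at this order, for imbalance between whole simplices. Appendix A.6 gives the calculation. ∎

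## 5 Minority collapse into several vectors

Now let $N=d+1$ classes share almost all of the probability:
$$\lambda_1=\dots=\lambda_N=\frac{1-\varepsilon}N,\qquad \lambda_j=\varepsilon a_j\quad(N<j\le C),\qquad \sum_{j>N}a_j=1 .$$
The number of minority classes and their proportions $a_j>0$ are arbitrary. A *grouping* $\mathcal P=(I_1,\dots,I_N)$ divides them into $N$ possibly empty groups.

**Theorem 3 (Partition law for minority collapse).** *There is $d_0$, depending only on $\psi$, such that the following hold for $d\ge d_0$, $C>N$ and $0<\varepsilon\le d^{-K}$.*

*(a) There are $b'_0,\dots,b'_3$, depending only on $\psi$ and $d$, with $b_3'\ge c$ and*
$$G^*=b_0'+b_1'\varepsilon+\varepsilon^2\Big(b_2'+b_3'\min_{\mathcal P}\operatorname{disc}_{\mathcal P}(a)\Big)+O^*(\varepsilon^3).$$

*(b) In every $\varepsilon^3$-minimizer, the majority means are within $O^*(\varepsilon)$ of a regular simplex, and some grouping satisfies*
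$$\sum_{l=1}^N\sum_{j\in I_l}a_j\|\mu_j+\mu_l\|^2=O^*(\varepsilon^2),\qquad \operatorname{disc}_{\mathcal P}(a)\le\min_{\mathcal P'}\operatorname{disc}_{\mathcal P'}(a)+O^*(\varepsilon).$$

*(c) For an exact minimizer, this grouping can be chosen so that all classes in a group have the same mean.*

**Proof.** The majority classes create a potential whose minima are their antipodes. For pair potentials, this fact is due to Borodachov [14]. Minority classes occupy these minima, and at second order in $\varepsilon$ they spread their mass evenly among them. See Appendix A.7. ∎

Theorem 3 does not use A4, so it covers InfoNCE at every temperature.

## 6 Hardness of computing optimal class means

Fix $\psi$. An instance consists of $d$ and a rational vector $\lambda$. We consider two tasks.

- **Value:** given also a rational $\eta>0$, compute $G^*$ to within $\eta$.
- **Geometry:** compute the Gram matrix of some minimizer to within $1/(2C)$ in every entry.

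For InfoNCE with rational parameters and $d\ge C-1$, both tasks take time polynomial in the binary input length. Indeed, by [1, Theorem 2], problem (1) is then equivalent to minimizing $S$ over positive semidefinite matrices with unit diagonal. The ellipsoid method [19] solves this program, and $S$ is strongly convex with modulus at least $c\min_i\lambda_i^2$.

Hardness below is under polynomial-time Turing reductions. *Strongly* NP-hard means NP-hard even when $1/\eta$ and the denominators of $\lambda$ are polynomially bounded in $C$.

**Theorem 4 (Main theorem).** *Each statement holds for both Value and Geometry.*

*(a) Under A4, the task is NP-hard for $d=C-2$, even if $|C\lambda_i-1|\le1/C$ for all $i$. It is NP-hard for $d=C-r$ for every fixed $r\ge2$.*

*(b) Under A4, for every fixed $\delta\in(0,1)$, the task is strongly NP-hard on instances with $C-C^\delta\le d\le C-2$.*

*(c) Without A4, the task is strongly NP-hard for $C=4(d+1)$, and NP-hard for every fixed $d\ge d_0$. Here Geometry remains hard with entrywise tolerance $1/4$.*

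**Proof.** See Appendix A.8. ∎

**Corollary 1.** *Fix the InfoNCE loss of [1], any $k\ge1$, and an integer $r$. Unless $\mathrm P=\mathrm{NP}$, the optimal geometry in dimension $d=C-r$ is computable in polynomial time if and only if $r\le1$.*

**Remark 1.** Theorems 1, 2 and 4(a,b) also hold in the supervised (SCL) setting of [1], where negatives avoid the anchor's class. See Appendix A.9.

## 7 Summary and Open Problems

Unless $\mathrm P=\mathrm{NP}$, the efficient characterization in [1] cannot be extended by even one dimension. The obstruction is that classes must be divided into groups, and the risk rewards groups of equal probability.

The structure theorems need high dimension and a small perturbation, and their constants are not explicit. Hardness of Value concerns exponentially small tolerances in Theorem 4(a) and for fixed $d$, and inverse polynomial tolerances in the other cases. It does not rule out good approximations of the risk.

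Three questions remain: (a) whether $d=C-2$ is also hard at low temperature, (b) whether $d=C-2$ admits a pseudo-polynomial algorithm, and (c) what the exact balanced optimum is when $C-d$ does not divide $C$.

## Appendix A. Proofs and additional supporting results

### A.1 Proof of Lemma 1

Put $p_l=e^{\beta t_l}/(\kappa+\sum_je^{\beta t_j})$. The gradient is $\beta p$. The Hessian $\beta^2(\operatorname{diag}p-pp^\top)$ is positive definite because $\sum_lp_l<1$. Moreover,
$$\partial_1^3\psi=\beta(1-2p_1)\,\partial_1^2\psi,$$
and $p_1<1/2$ when $t_1<0$. This proves A3.

The same identity gives $h'''\le\beta h''$, so $h''(-x)\ge h''(0)e^{-\beta x}$. With $u=\beta x$, two integrations give
$$h(-x)\ge h''(0)(e^{-u}-1+u)/\beta^2.$$
The function $(6+4u+u^2)e^{-u}-6+2u$ vanishes at $0$ and has derivative $2-(2+2u+u^2)e^{-u}\ge0$. Hence
$$e^{-u}-1+u\ge\frac{u^2/2}{1+u(2+u)/(6+2u)} .$$
Since $u\le\beta$, A4 holds with $\theta=\beta(2+\beta)/(6+2\beta)$, which is less than $1$ when $\beta^2<6$. ∎

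### A.2 Proof of Lemma 2

Let $\mu_i$ be the class means of $f$. Jensen's inequality, conditional on the labels, gives
$$L(f)\ge\tilde G(M):=\mathbb E\,\psi(t_1,\dots,t_k),\qquad t_l=\mu_y^\top(\mu_{y_l^-}-\mu_y).$$
Equality holds when $f$ is constant on classes. So $\min L$ is the minimum of $\tilde G$ over matrices with columns in the unit ball.

As a function of $\mu_i$, the variable $t_l$ is nonconstant on only two events, each of probability $\lambda_i(1-\lambda_i)$.

- If $y=i\ne y_l^-$, its Laplacian is $-2d$ and its gradient has norm at most $3$.
- If $y\ne i=y_l^-$, its Laplacian is $0$ and its gradient has norm at most $1$.

On $[-2,2]^k$ we have $\partial_l\psi\ge c$ and $\nabla^2\psi\preceq KI$. Therefore
$$\Delta_{\mu_i}\tilde G\le k\lambda_i(1-\lambda_i)(-2cd+10K),$$
which is negative for large $d$. Every minimizer of $\tilde G$ then has unit columns, and on such matrices $\tilde G=G$. Finally, a random vector in the unit ball whose mean has norm one is almost surely constant. ∎

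### A.3 Linearization and perturbation lemmas

For a signed measure $\pi$ on $[-1,1]$, define
$$\Psi(\pi)=\int\psi(t_1-1,\dots,t_k-1)\,d\pi^{\otimes k},\qquad \phi_\pi(t)=k\int\psi(t-1,t_2-1,\dots,t_k-1)\,d\pi^{\otimes(k-1)}.$$
Then
$$S(A)=\sum_i\lambda_i\Psi(\pi_i),\qquad \pi_i=\sum_j\lambda_j\delta_{A_{ij}} .$$
For a probability measure $\pi$, the function $\phi_\pi-\phi_0$ and each fixed derivative of it are $O(\int|t|\,d\pi)$ on $[-1,1]$.

A *test function* is a function $g$ with $|g|,|g'|,|g''|,|g'''|\le1$ on $[-1,1]$. Let $\|\nu\|_*$ be the supremum of $|\int g\,d\nu|$ over test functions.

**Lemma 3.** *If $\pi^*$ is a probability measure and $\pi$ has total variation at most $2$, then*
$$\Psi(\pi)=\Psi(\pi^*)+\int\phi_{\pi^*}\,d(\pi-\pi^*)+O(\|\pi-\pi^*\|_*^2).$$

**Proof.** Put $\nu=\pi-\pi^*$ and expand $(\pi^*+\nu)^{\otimes k}$. The terms with at most one factor $\nu$ are the two displayed terms. In any other term, keep two factors $\nu$ and integrate out the remaining variables. This leaves $\iint g\,d\nu\,d\nu$, where $g$ has bounded derivatives up to order six. The function $t\mapsto\int g(t,\cdot)\,d\nu$ and its first three derivatives are $O(\|\nu\|_*)$. Integrating once more gives the bound. ∎

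**Lemma 4.** *Let $\lambda$ be uniform on $C$ classes, and let $Z$ be symmetric with zero diagonal. At any matrix with entries in $[-1,1]$, the second derivative of $S$ in direction $Z$ lies between $c\|Z\|_F^2/C^2$ and $K\|Z\|_F^2/C^2$. At a unit-diagonal matrix with equal off-diagonal entries, the first derivative is a fixed positive multiple of $\mathbf 1^\top Z\mathbf 1$.*

**Proof.** The second derivative is $\mathbb E[z^\top\nabla^2\psi\,z]$ with $z_l=Z_{yy_l^-}$, and $\mathbb E\|z\|^2=k\|Z\|_F^2/C^2$. The last claim follows from permutation symmetry and monotonicity. ∎

For the next lemma, let $d\le N\le2d$. Let $M_0=[u_1\cdots u_N]$ have unit columns and satisfy $M_0M_0^\top=bI$, where $b=N/d$. Put $A_0=M_0^\top M_0$.

Any $d\times N$ matrix $M$ with unit columns and Gram matrix $A$ satisfies, after an orthogonal transformation,
$$\|M-M_0\|_F\le(\sqrt N+1)\|A-A_0\|_F.\tag{2}$$
To see this, use the polar decomposition to make $Y=MM_0^\top$ positive semidefinite, and put $Z=A-A_0$. Then $Y^2-b^2I=M_0ZM_0^\top$, so $\|Y-bI\|_F\le\|Z\|_F$. Now use $b(M-M_0)=(bI-Y)M+M_0Z$.

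Call $V=[v_1\cdots v_N]$ *tangent* if $v_i\perp u_i$ for all $i$. Let $A(V)$ be the Gram matrix of the vectors $(u_i+v_i)/\|u_i+v_i\|$.

**Lemma 5.** *Let $F(A,z)$ be smooth, where $z$ lies in a subspace of $\mathbb R^N$. Assume its derivatives up to order three are $O^*(1)$ when all entries of $A$ and $z$ lie in $[-1,1]$. Let $\mathcal N$ be a closed set of Gram matrices of $N$ unit vectors in $\mathbb R^d$, containing all those within $d^{-K}$ of $A_0$. Assume*
$$F(A,0)-F(A_0,0)\ge d^{-K}\|A-A_0\|_F^2\qquad(A\in\mathcal N).$$
*Let $\mathcal Q(V,z)$ be the coefficient of $\tau^2$ in $F(A(\tau V),\tau z)$. Then $\Theta(z)=\min_{V\text{ tangent}}\mathcal Q(V,z)$ is a finite quadratic form. For a suitable $K'$, all $\|z\|_\infty\le1$, $0<\varepsilon\le d^{-K'}$ and $A\in\mathcal N$,*
$$F(A,\varepsilon z)-F(A_0,\varepsilon z)\ge d^{-K}\|A-A_0\|_F^2-O^*(\varepsilon)\|A-A_0\|_F,\tag{3}$$
$$\min_{\mathcal N}F(\cdot,\varepsilon z)=F(A_0,0)+\varepsilon\,\partial_zF(A_0,0)z+\varepsilon^2\Theta(z)+O^*(\varepsilon^3).\tag{4}$$

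**Proof.** The bound on mixed derivatives gives (3). By (3) and (2), every minimizer has the form $A(\varepsilon V)$ with $\|V\|_F\le\Gamma$, where $\Gamma=O^*(1)$ does not depend on $\varepsilon$. All matrices of this form lie in $\mathcal N$ when $K'$ is large.

The Taylor expansion of $F(A(V),z)$ has no term linear in $V$, because $V=0$ is a local minimum when $z=0$. Hence (4) holds with $\Theta(z)$ replaced by $\min_{\|V\|_F\le\Gamma}\mathcal Q(V,z)$.

Now fix any tangent $V$, compare this expansion with $F(A(\varepsilon V),\varepsilon z)$, and let $\varepsilon\to0$. This shows that the restricted minimum is also the unrestricted one. A finite partial minimum of a quadratic form is a quadratic form. ∎

### A.4 A sharp energy bound for rank-deficient Gram matrices

Use the notation of Section 4 and assume A4. For uniform $\lambda$, each row of $A_{\mathcal P}$ has law
$$\pi^*=\tfrac1C\big(\delta_1+(n-1)\delta_{-s}+(C-n)\delta_0\big).$$
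Put $\phi=\phi_{\pi^*}$. Since $\int|t|\,d\pi^*=2/C$, we have $\phi\to\phi_0$ with all derivatives as $n\to\infty$, uniformly in $r$.

Let $A=M^\top M$ with $M\in\mathcal M$. Let $Q$ be $1+s$ times the orthogonal projector onto an $r$-dimensional subspace of $\ker M$, and put $q_i=Q_{ii}\in[0,1+s]$. The identities $AQ=0$, $Q^2=(1+s)Q$ and $\operatorname{tr}Q=r(1+s)$ give
$$-\sum_{j\ne i}A_{ij}Q_{ij}=q_i,\qquad\sum_{j\ne i}Q_{ij}^2=q_i(1+s-q_i),\qquad\sum_i(q_i-s)=0.\tag{5}$$
Define
$$E=A+Q-(1+s)I,\qquad D_{ij}=\tfrac12(q_i+q_j)-Q_{ij}\in[0,1+s],$$
$$X=\mathbf 1^\top A\mathbf 1+\|E\|_F^2+\sum_{i\ne j}Q_{ij}^2D_{ij}.$$
All three terms of $X$ are nonnegative.

**Lemma 6.** *For all sufficiently large $n$ and all $r\ge2$,*
$$\sum_{i,j}\phi(A_{ij})-\sum_{i,j}\phi\big((A_{\mathcal P})_{ij}\big)\ge cX .$$

**Proof.** *Step 1: the multipliers.* Write
$$\phi(-x)=\phi(0)-\phi'(0)x+x^2R(x),\qquad R(x)=\int_0^1(1-u)\phi''(-ux)\,du .$$
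By A3 and compactness, $\phi'(0)\ge c$, and $R\ge c$ and $R'\le-c$ on $[-1,1]$. The limit of $R$ is $\bar R(x)=h(-x)/x^2$. With $R_0=\bar R(0)$, A4 says that $\bar R(x)\ge R_0/(1+\theta x)$ on $[0,1]$. In particular, $\bar R'(0)\ge-\theta R_0$.

Fix $\theta'\in(\theta,1)$ and set $c_0=\theta'R_0+\bar R'(0)>0$. Put $R_s=R(s)$, $\sigma=-R'(s)$, and
$$\omega(u)=\frac{c_0u^2}{\sqrt s+|u|},\qquad\alpha(z)=2R_s-\sigma z-\omega(z-s),\qquad\gamma=R_s-\sigma s .$$
The function $\omega$ is convex, so $\alpha$ is concave. As $n\to\infty$, we have $\gamma\to R_0$ and $\alpha(z)\to R_0(2-\theta'z)$ uniformly on $[0,2]$. Also $\omega'(z-s)\ge-2c_0\sqrt s$ for $z\ge0$. Thus, for large $n$, we have $\gamma\ge c$, and $\alpha\ge0$ and $\alpha'\le-c$ on $[0,1+s]$.

*Step 2: a scalar inequality.* We claim that, for large $n$,
$$T(x,z):=x^2R(x)-\alpha(z)zx+\gamma z^2\ge c(x-z)^2\quad\text{on }[0,1]\times[0,2].\tag{6}$$
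Substituting $R(x)=R_s-\sigma(x-s)+O((x-s)^2)$ gives
$$T=R_s(x-z)^2-\sigma(x-s)(x^2-z^2)+zx\,\omega(z-s)+O\big(x^2(x-s)^2\big).$$

Suppose first that $x,z,\sqrt s\le\delta<1$. Put $e=x-z$ and $w=z(z-s)$. Then
$$(x-s)(x+z)=2w+O(\delta|e|),\qquad x(x-s)=w+O(\delta|e|),$$
$$zx\,\omega(z-s)\ge\frac{c_0}{2\delta}\,zx(z-s)^2\ge\frac{c_0}{2\delta}\big(w^2-\delta|we|\big).$$
Consequently,
$$T\ge(R_s-K\delta)e^2-K|we|+\Big(\frac{c_0}{2\delta}-K\Big)w^2 .$$
This is at least $ce^2$ once $\delta$ is a small enough constant. Fix such a $\delta$.

On the compact region $\max(x,z)\ge\delta$, the function $T$ converges uniformly to
$$x^2\bar R(x)-R_0(2-\theta'z)zx+R_0z^2\ \ge\ R_0\left[\frac{(x-z(1+\theta x))^2}{1+\theta x}+(\theta'-\theta)z^2x\right].$$
The right side vanishes only at the origin. So $T\ge c$ on this region for large $n$, which proves (6).

*Step 3: one pair of classes.* Fix $i\ne j$. Write
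$$B=-A_{ij},\quad z=Q_{ij},\quad \bar q=\tfrac12(q_i+q_j)\ge|z|,\quad \bar\alpha=\tfrac12\big(\alpha(q_i)+\alpha(q_j)\big).$$
Note that $E_{ij}=z-B$. We claim
$$B^2R(B)-\bar\alpha zB+\gamma z^2\ge c\big(E_{ij}^2+z^2D_{ij}\big).\tag{7}$$
If $zB<0$, the left side is at least $c(B^2+z^2)$, which suffices.

If $zB\ge0$, use
$$\bar\alpha\le\alpha(\bar q)\le\alpha(|z|)-c(\bar q-|z|),\qquad R(B)\ge R(|B|)+c(|B|-B).$$
By (6), the left side of (7) is at least
$$c\big[E_{ij}^2+(\bar q-|z|)zB+B^2(|B|-B)\big].$$
When $|E_{ij}|\ge|z|/2$, the first term suffices. Otherwise $B$ has the sign of $z$ and $|B|\ge|z|/2$. The last two terms then total at least $\frac18z^2(\bar q-z)=\frac18z^2D_{ij}$.

*Step 4: summation.* By (5), summing $\bar\alpha zB-\gamma z^2$ over $i\ne j$ gives $\sum_i\chi(q_i)$, where
$$\chi(q)=(2R_s-\sigma q)q-\gamma q(1+s-q)-q\,\omega(q-s).$$
The first two terms form a quadratic with leading coefficient $\gamma-\sigma$ and value $sR_s$ at $q=s$. Also $q\,\omega(q-s)\le c_0(q-s)^2$. Since $\sum_i(q_i-s)=0$ and $q_i-s=E_{ii}$,
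$$\sum_i\chi(q_i)\ge CsR_s+(\gamma-\sigma-c_0)\sum_iE_{ii}^2 .$$
The coefficient $\gamma-\sigma-c_0$ tends to $(1-\theta')R_0>0$. Finally, the left side in the lemma equals
$$\phi'(0)\,\mathbf 1^\top A\mathbf 1+\sum_{i\ne j}A_{ij}^2R(-A_{ij})-CsR_s .$$
Summing (7) completes the proof. ∎

### A.5 Proof of Theorem 1

Since $\|A-A_{\mathcal P}\|_F\le2C\le4d$, we may assume $G(M)-G_0\le C^{-2}$. Expand $S$ at $I$ using Lemma 4. We have $\mathbf 1^\top A\mathbf 1\ge0=\mathbf 1^\top A_{\mathcal P}\mathbf 1$ and $\|A_{\mathcal P}-I\|_F^2=Cs$, so
$$1\ge C^2(G(M)-G_0)\ge c\|A-I\|_F^2-KCs .$$
As $Cs\ge2$, it follows that
$$1\le\|A\|^2\le KCs.\tag{8}$$

For $i\ne j$, we have $A_{ij}+s=D_{ij}+E_{ij}-\frac12(E_{ii}+E_{jj})$. Also $A_{ij}^2\le2Q_{ij}^2+2E_{ij}^2$ and $\sum_jA_{ij}^2\le\|A\|$. These facts give
$$X':=\sum_{i\ne j}A_{ij}^2(A_{ij}+s)^2\le K\|A\|X.\tag{9}$$

Newton's interpolation formula for a test function reads
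$$g(t)=g(0)+g'(0)t+g[0,0,-s]\,t^2+g[0,0,-s,t]\,t^2(t+s).$$
Integrate it against $\pi_i-\pi^*$. The diagonal atoms cancel, and $A^2-(1+s)A=AE$. Hence
$$C\|\pi_i-\pi^*\|_*\le|(A\mathbf 1)_i|+|(AE)_{ii}|+\sum_{j\ne i}A_{ij}^2|A_{ij}+s| .$$
After squaring and summing over $i$, the three terms are bounded by $\|A\|X$, $\|A\|^2X$ and $\|A\|X'$, respectively. The last bound uses Cauchy–Schwarz. Lemmas 3 and 6, together with (8) and (9), now give
$$C^2(G(M)-G_0)\ge cX-\frac KC\|A\|^2X\ge(c-Ks)X\ge\frac c2X\tag{10}$$
for large $n$.

It remains to bound the distance to some $A_{\mathcal P}$. Round each off-diagonal entry of $A$ to the nearer of $0$ and $-s$. The result is $\hat A=(1+s)I-sJ$, where $J$ is a symmetric zero-one matrix with unit diagonal. We have
$$\|A-\hat A\|_F\le2\sqrt{X'}/s=O^*(\sqrt X).$$
Since $\|AE\|_F=O^*(\sqrt X)$, the matrix
$$\hat A^2-(1+s)\hat A=s^2(J^2-nJ)$$
also has norm $O^*(\sqrt X)$.

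If the integer matrix $J^2-nJ$ is nonzero, then $X\ge d^{-K}$, and (10) proves the theorem. If $J^2=nJ$, then $J$ is the matrix of an equivalence relation with classes of size $n$. In that case $\hat A$ is some $A_{\mathcal P}$, and (10) again proves the theorem. ∎

### A.6 Proof of Theorem 2

*Step 1: the form of the expansion.* Let $F(A,z)$ be $S(A)$ with $\lambda=(\mathbf 1+z)/C$, where $z\perp\mathbf 1$. Let $\mathcal N_{\mathcal P}$ consist of the feasible Gram matrices that are at least as close to $A_{\mathcal P}$ as to every other $A_{\mathcal P'}$. It contains all those within $s/2$ of $A_{\mathcal P}$. The nonzero eigenvalues of $A_{\mathcal P}$ equal $C/d$. By Theorem 1, Lemma 5 applies with $A_0=A_{\mathcal P}$.

The minimum in (4) is invariant under permutations of $z$ that preserve $\mathcal P$. These act transitively on the classes, so the linear term vanishes. They have three orbits on ordered pairs, so
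$$\Theta(z)=b_1\|z\|^2+b_2\operatorname{disc}_{\mathcal P}(z).$$
Relabeling shows that $b_1,b_2$ do not depend on $\mathcal P$. The sets $\mathcal N_{\mathcal P}$ cover all feasible Gram matrices. Thus every claim follows from (3) and (4) once we prove $b_2\ge cC^{-3}$.

A dot will denote the derivative at $\tau=0$ along $(A(\tau V),\tau z)$. Let $\mathcal Q_\phi(V,z)$ be the coefficient of $\tau^2$ in
$$\sum_{i,j}(1+\tau z_i)(1+\tau z_j)\,\phi\big(A(\tau V)_{ij}\big).$$
Regard $\dot\pi_i$ as a linear functional on test functions. Lemma 3 gives
$$|C^2\mathcal Q-\mathcal Q_\phi|\le\frac KC\sum_i\|C\dot\pi_i\|_*^2.\tag{11}$$

*Step 2: imbalance between simplices.* Let $z\ne0$ be constant on each group. For class probabilities that are constant on groups, the off-diagonal derivatives of $S$ at $A_{\mathcal P}$ depend only on the two groups involved. The sum of $\dot A_{ij}$ over any pair of groups is zero, because each simplex is centered. So $\mathcal Q(V,z)$ has no mixed term. Since $\mathcal Q(V,0)\ge0$, we get $\Theta(z)=\mathcal Q(0,z)$.

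For $V=0$,
$$C\!\int g\,d\dot\pi_i=z_i\big(g(1)+(n-1)g(-s)-ng(0)\big)=z_i\big(g(1)-g(0)-g'(0)+O(s)\big).$$
Taking $g=\phi$, multiplying by $z_i$ and summing computes $\mathcal Q_\phi(0,z)$. Put $\Lambda=\phi(1)-\phi(0)-\phi'(0)$. Since $\operatorname{disc}_{\mathcal P}(z)=n\|z\|^2$ and $1/C\le s$, (11) yields
$$C^2(b_1+nb_2)=\Lambda+O(s).\tag{12}$$

*Step 3: imbalance within a simplex.* Suppose classes $1,2$ lie in the first group. Take $z=e_1-e_2$, so that $\Theta(z)=2b_1$. Put $w=u_1-u_2$. Then $w^\top u_i=(1+s)z_i$ and $\|w\|^2=2(1+s)$.

Choose $x,y$ with $x+y=-1$ and $|x|\le1/s$. Define a tangent $V$ by
$$v_i=\begin{cases}xw/(n-2),&i\text{ in the first group},\ i\ne1,2,\\ yw/n,&i\text{ in the second group},\\0,&\text{otherwise}.\end{cases}$$
Only entries $\dot A_{ij}$ with exactly one index in $\{1,2\}$ can be nonzero. Direct differentiation gives
$$C\!\int g\,d\dot\pi_i=z_i\Big[g(1)-g(-s)+(1+s)\big(xg'(-s)+yg'(0)\big)\Big]=O(|z_i|).$$
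The error in (11) is therefore $O(1/C)$.

Put $\Delta=\phi'(0)-\phi'(-s)$. For all unit vectors $\mu_i$,
$$\sum_{i\ne j}\phi'\big((A_{\mathcal P})_{ij}\big)(A-A_{\mathcal P})_{ij}=\phi'(0)\Big\|\sum_i\mu_i\Big\|^2-\Delta\sum_{I\in\mathcal P}\Big\|\sum_{i\in I}\mu_i\Big\|^2.$$
There are four contributions to $\mathcal Q_\phi/\|w\|^2$:

- the last identity contributes $\phi'(0)-\Delta(x^2+y^2)$;
- the second derivatives of $\phi$ contribute $(1+s)\big[\phi''(-s)x^2/(n-2)+\phi''(0)y^2/n\big]$;
- the mixed terms contribute $-2\phi'(0)-2\Delta x$;
- the terms $z_iz_j$ contribute $(\phi(1)-\phi(-s))/(1+s)$.

Their sum is
$$\Lambda+O(s)-2\Delta x+x^2\Big[\frac{(1+s)\phi''(-s)}{n-2}-\Delta\Big]+y^2\big[s\phi''(0)-\Delta\big].$$
Both brackets are $O(s^2)$, because $\Delta=s\phi''(0)+O(s^2)$. Take $x=\zeta/s$ with $0<\zeta\le1$. Since $\Theta(z)\le\mathcal Q(V,z)$,
$$C^2b_1\le\Lambda-2\phi''(0)\zeta+O(\zeta^2+s).\tag{13}$$
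Choose $\zeta$ to be a small constant, and then enlarge $n_0$. Subtracting (13) from (12) gives $C^2nb_2\ge c$. ∎

### A.7 Proof of Theorem 3

Here $s=1/d$. Let $H_0=[u_1\cdots u_N]$ be a regular simplex with Gram matrix $A_0$. For a matrix $H=[\mu_1\cdots\mu_N]$ of majority means, put $\rho_H=\frac1N\sum_l\delta_{\mu_l}$. Define
$$\Phi(x_0,\dots,x_k)=\psi(x_0^\top x_1-1,\dots,x_0^\top x_k-1),$$
$$\mathcal G(\rho)=\int\Phi\,d\rho^{\otimes(k+1)},\qquad U_\rho(x)=\sum_{t=0}^k\int\Phi|_{x_t=x}\,d\rho^{\otimes k}.$$
Then $G(M)=\mathcal G(\sum_i\lambda_i\delta_{\mu_i})$, and $U_\rho$ is the first variation of $\mathcal G$. Abbreviate $U_0=U_{\rho_{H_0}}$.

*Step 1: the minima of $U_0$.* Let
$$\pi^+=\tfrac1N(\delta_1+d\,\delta_{-s}),\qquad\pi^-=\tfrac1N(\delta_{-1}+d\,\delta_s),\qquad\phi_\pm=\phi_{\pi^\pm}.$$
For a unit vector $x$, put $t_l=u_l^\top x$ and $\pi_x=\frac1N\sum_l\delta_{t_l}$. Then
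$$U_0(x)=\Psi(\pi_x)+\int\phi_+\,d\pi_x.$$
Both $\pi_x$ and $\pi^-$ have mean $0$ and second moment $1/d$. Interpolation at $-1,s,s$ therefore gives, for smooth $g$,
$$\int g\,d(\pi_x-\pi^-)=\frac1N\sum_lg[-1,s,s,t_l]\,(t_l+1)(t_l-s)^2 .$$
This is nonnegative when $g'''\ge0$. Replacing one factor of the product measure at a time and using A3, we obtain $\Psi(\pi_x)\ge\Psi(\pi^-)$.

For $g=\phi_+$, the divided differences are at least $c$. Indeed, they are averages of $\phi_+'''/6$ over $[-1,1)$, so A3 and compactness apply.

Choose $l$ with $t_l$ smallest. Then $t_l\le0$ and $t_l+1=\frac12\|x+u_l\|^2$, so
$$U_0(x)-U_0(-u_l)\ge cd^{-3}\|x+u_l\|^2.\tag{14}$$

*Step 2: minority classes placed at antipodes.* For $z\in\mathbb R^N$, define
$$F(H^\top H,z)=\mathcal G\Big((1-\mathbf 1^\top z)\rho_H+\sum_lz_l\delta_{-\mu_l}\Big).$$
This is a smooth function of $z$ and the entries of $H^\top H$. Lemma 4 gives $F(A,0)-F(A_0,0)\ge c\|A-A_0\|_F^2/N^2$. So Lemma 5 applies with $\mathcal N$ the set of all feasible Gram matrices. By permutation symmetry, $\Theta(z)=b_2'(\mathbf 1^\top z)^2+b_3'\|z\|^2$. For a probability vector $m$, we get
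$$\min_AF(A,\varepsilon m)=b_0'+b_1'\varepsilon+\varepsilon^2(b_2'+b_3'\|m\|^2)+O^*(\varepsilon^3).\tag{15}$$

To bound $b_3'$, take $z=e_1-e_2$ and any tangent $V$. Put $w=u_1-u_2$ and $\bar v=\frac1N\sum_iv_i$. Along $A=A(\tau V)$,
$$F(A,\tau z)=\frac1N\sum_i\Psi(\pi_i)+\tau\sum_lz_l\Psi(\check\pi_l),\qquad\pi_i=\frac1N\sum_j\delta_{A_{ij}}+\tau\sum_lz_l\delta_{-A_{il}},$$
where $\check\pi$ is the reflection of $\pi$ about $0$. We have
$$\int g\,d\dot\pi_i=g'(-s)\,u_i^\top\bar v+z_i\big(g(-1)-g(s)\big).$$
Thus $\frac1N\sum_i\|\dot\pi_i\|_*^2\le K(1+\|\bar v\|^2)/N$.

By Lemma 3 and convexity of $\phi_+$, the first sum in $F$ contributes at least
$$\phi_+'(-s)\|\bar v\|^2-\phi_+'(s)\,w^\top\bar v-K(1+\|\bar v\|^2)/N$$
to $\mathcal Q(V,z)$. The second sum contributes exactly
$$-\phi_-'(s)\,w^\top\bar v+2\big(\phi_-(1)-\phi_-(-s)\big).$$
As $d\to\infty$, we have $\phi_\pm\to\phi_0$ with derivatives and $\|w\|^2\to2$. Minimizing the total over $\bar v$ gives $2b_3'\ge2h(1)-o(1)$. Strict convexity gives $h(1)>0$, so $b_3'\ge c$ for large $d$.

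*Step 3: arbitrary configurations.* Let $M$ be an $\varepsilon^3$-minimizer with majority part $H$, aligned with $H_0$ as in (2). Put $\delta=\|H-H_0\|_F$. Assign each minority class $j$ to a nearest antipode $-u_{l(j)}$. This defines a grouping $\mathcal P$. Set
$$m_l=\sum_{j\in I_l}a_j,\qquad\xi_j=\|\mu_j+u_{l(j)}\|,\qquad\xi^2=\sum_ja_j\xi_j^2 .$$
Note that $\|m\|^2=\operatorname{disc}_{\mathcal P}(a)$.

Move every minority mean $\mu_j$ to $-\mu_{l(j)}$, a distance of at most $\xi_j+\delta$. The risk becomes $F(H^\top H,\varepsilon m)$.

Tuples with exactly one minority label contribute $\varepsilon(1-\varepsilon)^k\sum_ja_jU_{\rho_H}(\mu_j)$ to $G(M)$. The points $-u_l$ are critical for $U_0$ on the sphere, so (14) gives
$$U_{\rho_H}(\mu_j)-U_{\rho_H}(-\mu_{l(j)})\ge cd^{-3}\xi_j^2-O^*\big(\delta(\xi_j+\delta)\big).$$
The contribution of tuples with several minority labels changes by $O^*(\varepsilon^2)\sum_ja_j(\xi_j+\delta)$. Absorbing the terms linear in $\xi_j$, we obtain
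$$G(M)\ge F(H^\top H,\varepsilon m)+\varepsilon d^{-K}\xi^2-O^*(\varepsilon\delta^2+\varepsilon^3).\tag{16}$$

Also $G(M)\le F(A_0,\varepsilon m)+\varepsilon^3$. Together with (16), (3) and (2), this forces $\delta=O^*(\varepsilon)$. Hence
$$G^*\ge\min_AF(A,\varepsilon m)+\varepsilon d^{-K}\xi^2-O^*(\varepsilon^3).$$
Conversely, $G^*\le\min_AF(A,\varepsilon m')$ for the mass vector $m'$ of every grouping. Taking $m'=m$ gives $\xi^2=O^*(\varepsilon^2)$. Taking an optimal grouping and using (15) proves the rest of (a) and (b).

*Step 4: exact collapse.* Let $M$ be a minimizer and $\rho=\sum_i\lambda_i\delta_{\mu_i}$. Moving a minority mean $\mu_j$ to $x$ adds $\lambda_j(\delta_x-\delta_{\mu_j})$ to $\rho$. Expanding $\mathcal G$ and using $\lambda_j\le\varepsilon$ gives, for every unit $x$,
$$U_\rho(x)\ge U_\rho(\mu_j)-O^*(\varepsilon)\|x-\mu_j\|^2 .$$
So $\mu_j$ is a critical point of $U_\rho$ on the sphere, and it minimizes $U_\rho$ up to $O^*(\varepsilon)$.

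Since $\delta=O^*(\varepsilon)$, the function $U_\rho-U_0$ and its first two derivatives are $O^*(\varepsilon)$. Thus (14) gives $\xi_j^2=O^*(\varepsilon)$ for every $j$.

By (14), the spherical Hessian of $U_0$ at $-u_l$ is at least $cd^{-3}$. Its third derivatives are $O^*(1)$. For a suitable $K_1$ and $\varepsilon\le d^{-K}$ with $K$ large, $U_\rho$ is therefore strictly geodesically convex on the cap of radius $d^{-K_1}$ about $-u_l$. This cap contains every $\mu_j$ with $j\in I_l$, and it contains at most one critical point. This proves (c). ∎

### A.8 Proof of Theorem 4

We use two facts from [18]. Both concern positive integers $w_i$ with sum $W$.

- **Partition:** deciding whether they can be divided into two groups of equal sum is NP-complete.
- **3-Partition:** given $3r$ integers strictly between $W/(4r)$ and $W/(2r)$, deciding whether they can be divided into $r$ groups of equal sum is NP-complete, even when $W$ is polynomially bounded in $r$. Such groups are necessarily triples.

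*Parts (a) and (b).* For Partition, take $r=2$ and let $n$ be the larger of $n_0$ and the number of integers. For 3-Partition, take $n=\max(n_0,3,r^{\lceil1/\delta\rceil})$, so that $r\le C^\delta$.

Append zeros to obtain $C=rn$ integers, and set
$$d=C-r,\qquad a_i=\frac{w_i}W-\frac1C,\qquad\varepsilon=(dW)^{-K_0},\qquad\lambda=\frac{\mathbf 1+\varepsilon a}C .$$
Here $K_0$ is a large integer depending only on $\psi$. These numbers have polynomial binary length. For 3-Partition, their denominators are polynomially bounded in $C$.

Each value
$$\operatorname{disc}_{\mathcal P}(a)=\sum_{I\in\mathcal P}\Big(\frac1W\sum_{i\in I}w_i-\frac1r\Big)^2$$
is an integer multiple of $(rW)^{-2}$. The minimum is zero exactly for yes-instances.

For large $K_0$, the errors $O^*(\varepsilon)$ in Theorem 2 are smaller than both $(rW)^{-2}$ and $1/(2C)$. The equipartition supplied by that theorem is then exactly optimal. A solution of Geometry is within $1/C<s/2$ of $A_{\mathcal P}$ in every entry. Rounding recovers $\mathcal P$ and decides the instance.

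For Value, write $G^*(a)$ for the optimum with perturbation $a$. The vector $e_1-e_2$ has minimum discrepancy zero, so
$$G^*(a)-G^*(0)-\frac{\|a\|^2}2\big(G^*(e_1-e_2)-G^*(0)\big)=\varepsilon^2b_2\min_{\mathcal P}\operatorname{disc}_{\mathcal P}(a)+O^*(\varepsilon^3).$$
Three queries with tolerance $\varepsilon^3$ distinguish a main term of zero from one of at least $c\varepsilon^2C^{-3}(rW)^{-2}$.

For a fixed deficiency $C-d=r'>2$, start from the instance with $r=2$. Add $r'-2$ classes of total probability $\varepsilon^4$ and rescale the others. The objective changes uniformly by $O(\varepsilon^4)$. A minimizer of the new instance therefore restricts to an $\varepsilon^3$-minimizer of the old one, and both reductions still apply.

*Part (c).* For 3-Partition, let $N=d+1=r$. Instances with $r\le d_0$ can be solved by enumeration. For fixed $d\ge d_0$, start from Partition, double all integers, and append $N-2$ integers equal to half of their sum. In both cases, the question becomes whether the integers can be divided into $N$ groups of equal sum.

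Let $W$ be their total. Apply Theorem 3 with $a_j=w_j/W$ and $\varepsilon=(dW)^{-K_0}$. For 3-Partition this gives $C=4N$. Discrepancies are integer multiples of $W^{-2}$, and their minimum equals $1/N$ exactly for yes-instances.

For large $K_0$, the grouping in Theorem 3(b) is optimal. Since $a_j\ge1/W$, the entry $\mu_j^\top\mu_l$ is within $1/8$ of $-1$ when $j\in I_l$, and within $1/8$ of $1/d$ otherwise. Entrywise accuracy $1/4$ therefore recovers the grouping.

For Value, subtract the optimum for $3N$ equal minority classes with the same $d$ and $\varepsilon$. By Theorem 3(a), the difference is
$$\varepsilon^2b_3'\Big(\min_{\mathcal P}\operatorname{disc}_{\mathcal P}(a)-\frac1N\Big)+O^*(\varepsilon^3).$$
The bracket is either zero or at least $1/(NW^2)$, so two queries decide the instance. ∎

### A.9 Extension to the SCL setting

In the SCL setting, $S(A)=\sum_i\lambda_i\Psi(\pi_i)$ still holds, with
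$$\pi_i=\sum_{j\ne i}\frac{\lambda_j}{1-\lambda_i}\,\delta_{A_{ij}} .$$
All instances in Theorems 1, 2 and 4(a,b) have $\lambda_i\le1/2$. The two events in Appendix A.2 then have probabilities $\lambda_i$ and at most $2\lambda_i$. So Lemma 2 holds for these instances.

For uniform $\lambda$, delete the diagonal atom from $\pi^*$ and normalize each row by $C-1$. That atom cancelled in Appendices A.4 and A.5. The proof of Theorem 1 is therefore the same, with $C(C-1)$ in place of $C^2$.

In Appendix A.6, subtract constants so that $\phi(0)=g(0)=0$. There are two changes.

1. Row sums omit $j=i$. This removes the same term $\phi(1)$ from (12) and (13).
2. Row $i$ gains the factor $(1-\tau z_i/(C-1))^{-1}$. In both test directions, its sum is $O(1)$ with derivative $O(|z_i|)$. The factor thus changes $\mathcal Q_\phi$ by $O(\|z\|^2/C)$ and preserves $\|C\dot\pi_i\|_*=O(|z_i|)$.

Hence $b_2\ge cC^{-3}$ as before. Theorem 2 and the reductions for Theorem 4(a,b) follow. ∎
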